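\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calP}{\mathcal P}
\newcommand{\calJ}{\mathcal J}
\newcommand{\calA}{\mathcal A}
\newcommand{\calW}{\mathcal W}
\DeclareMathOperator{\diam}{diam}

\title{\bf Basis Voting without the Plurality Rule: Optimal Inference under Spatial Confounding from a Positivity Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adjustments for spatial confounding usually assume that the confounder is small on certain basis functions: the high frequencies, a majority, or a plurality. Their guarantees lapse when that assumption is wrong. We show that, in the linear model, a confidence interval can profit from such an assumption without depending on it. We require instead a positivity condition with a known constant $\Gamma$, which bounds the conditional densities of the exposure's basis coefficients given the confounder. Let $N$ be any continuous, monotone, homogeneous measure of the errors of the basis-specific estimates, or votes. We construct an interval with finite-sample coverage under positivity alone, for any basis and any number of votes. Whenever $N\le M$, its length is at most a constant times $\Gamma M/\mu$, where $\mu$ measures how closely independent uniform votes agree by chance. For $\Gamma\ge8$ and confidence levels above $8/9$, this is optimal for every $N$, up to a factor depending only on the level. We also find the minimax estimation rate when $N\le M$ is known to hold. For fixed $\Gamma$, this knowledge does not improve the rate if $N$ treats the basis functions symmetrically. For example, if an unknown $m\ge2$ of $d$ votes have error at most $\delta$, both rates are $\delta(d/m)^{m/(m-1)}$.
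\end{abstract}

\section{Introduction}

A regression of one spatial variable on another is biased when an unmeasured spatial variable influences both. A single map cannot separate the effect of the exposure from that of an unrestricted confounder, so every adjustment rests on an assumption. The analyst seldom knows whether the chosen assumption is true.

The classical choice is a separation of scales, under which confounding fades at high frequencies (Paciorek, 2010; Keller and Szpiro, 2020; Guan et al., 2023). Datta and Stein (2025) and Huang (2026) determine when the effect is then estimable for Gaussian fields. Schur and Peters (2025) assume instead that few frequencies are confounded. Burman, Ogburn and Datta (2025) introduced \emph{basis voting}, which adapts the plurality rule for instrumental variables (Hartwig et al., 2017; Guo et al., 2018). Each basis function gives one estimate of the effect, and the mode of these votes is reported. They prove consistency for a fixed number of basis functions when the unconfounded ones form the largest agreeing group.

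Their paper leaves inference open. Its experiments also show the method working with misspecified bases, where there is no reason for any coefficient of the confounder to vanish exactly. Burman, Datta and Ogburn (2026) have since obtained a Wald interval for the mode. Its guarantee is pointwise, for a fixed number of candidates that satisfy the plurality rule. The intervals of Guo (2023) are uniformly valid under a finite-sample plurality rule. These results do not say what a cluster of votes shows when the rule may be false.

In this work we answer that question. We assume that the confounder does not determine the exposure's coefficients too precisely. This is a positivity condition in coefficient space, and it can hold for arbitrarily smooth exposures. Under it, votes are unlikely to agree closely at a point far from the truth, so observed agreement is evidence of accuracy. We turn this into a finite-sample interval for every way of measuring agreement by a continuous, monotone, homogeneous function $N$ (Theorem~\ref{thm:ci}). This class includes scale separation, majorities, pluralities and unconfounded bands at unknown frequencies, in exact or approximate form. The interval remains valid if the corresponding assumption is false. Its length is governed by a single number that can be found by simulating uniform votes, and that length is optimal up to a constant that depends on neither $N$ nor the number of votes (Theorem~\ref{thm:lower}).

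A second contribution is the minimax rate for an analyst who knows, in addition to positivity, that the assumption is true (Theorem~\ref{thm:minimax}). At the level of rates, all that this knowledge adds is the option of falling back on one prespecified basis function. For assumptions that treat the basis functions symmetrically, it adds nothing.

Several ingredients have precedents. Lanke (1974) and Edelman (1990) built finite-sample intervals from density bounds implied by unimodality, and Paul and Kuchibhotla (2025) obtained shrinking intervals for the mode of an i.i.d.\ sample. Devroye et al.\ (2023) use modal intervals for independent symmetric errors of unknown scales. Judging a cluster by its probability under uniform noise is the \emph{a contrario} principle (Desolneux et al., 2008), and Janzing and Sch\"olkopf (2018) exploit the absence of fine tuning to detect confounding. Our lower bounds adapt the first-hit argument of Lyons (1992) and Benjamini et al.\ (1995). The special role of a single voter recalls the analysis of Arrow's theorem by Kalai (2002). To our knowledge, the matching bounds for general $N$, with biased and dependent votes, are new.

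Section~\ref{sec:setup} gives the model. Section~\ref{sec:ci} constructs the interval and shows that it is optimal, and Section~\ref{sec:est} treats estimation. Section~\ref{sec:examples} works out particular assumptions and gives a closed-form adaptive interval. Section~\ref{sec:disc} discusses limitations. The proofs are in the supplement.

\section{Problem Setup and Assumptions}\label{sec:setup}

We observe an exposure and an outcome at sites $S_1,\dots,S_n$, on which we condition throughout. They satisfy
\begin{equation}\label{eq:model}
Y(S_i)=\beta X(S_i)+U(S_i)+\epsilon_i ,
\end{equation}
where $U$ is unmeasured. Fix basis functions $h_1,\dots,h_d$ whose $n\times d$ evaluation matrix $H$ has full column rank. They need not be orthogonal, ordered by smoothness, or related to the way the data were generated.

Let $x,y,u\in\R^d$ be the least squares coefficients of the sampled $X$, $Y$ and $U+\epsilon$ on $H$, so that $y=\beta x+u$. By the Frisch--Waugh identity, the drop-one candidate estimator of Burman et al.\ (2025) equals $y_j/x_j$. Given fixed cutoffs $T_j\in(0,\infty]$, define the \emph{votes} and their \emph{errors} by
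\[
v_j=\begin{cases}y_j/x_j,&0<|x_j|\le T_j,\\ \infty,&\text{otherwise},\end{cases}
\qquad r_j=v_j-\beta .
\]
An infinite vote is an abstention. A finite error $r_j=u_j/x_j$ contains both confounding bias and sampling noise.

Some restriction is necessary, because $(\beta,U)$ and $(\beta+t,U-tX)$ give the same data. Ours involves a constant $\Gamma\ge1$.

\begin{assumption}[Positivity]\label{asm:pos}
For each $j$, given $u$ and $x_1,\dots,x_{j-1}$, the coefficient $x_j$ has a density $p_j$ with $|t|\,p_j(t)\le\Gamma$ for $|t|\le T_j$.
\end{assumption}

For the standard example, let $X=X_0+Z$, where $Z$ is a Gaussian field independent of $(X_0,U,\epsilon)$. Let $\kappa_j>0$ be a lower bound on the conditional standard deviation of the $j$th coefficient of $Z$ given its earlier coefficients. Then $p_j\le(2\pi)^{-1/2}/\kappa_j$, so Assumption~\ref{asm:pos} holds with $T_j=(2\pi)^{1/2}\Gamma\kappa_j$. The field $Z$ can be arbitrarily smooth. The joint law of $X_0$, $U$ and $\epsilon$ is unrestricted.

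Our upper bounds use positivity only through the following consequence:
\begin{equation}\tag{V}
\text{given $r_1,\dots,r_{j-1}$, the law of $r_j$ on $\R\setminus\{0\}$ has a density at most $\Gamma/|t|$, for each $j$.}
\end{equation}
Atoms at $0$ and $\infty$ are allowed. Condition (V) does not require any vote to be valid, or even to be centered at $\beta$.

\begin{lemma}\label{lem:V}
Condition \textup{(V)} holds in each of the following cases.
\begin{enumerate}
\item[(a)] Assumption~\ref{asm:pos} holds.
\item[(b)] The pairs $(x_j,u_j)$ are independent centered Gaussian, with arbitrary positive variances and with correlations in $[-\rho,\rho]$, $\rho<1$. Here $T_j=\infty$ and $\Gamma=\{(1+\rho)/(1-\rho)\}^{1/2}$.
\item[(c)] The exposure is fixed, and the $u_j$ are independent Gaussian with $|\E u_j|\le B\,\mathrm{sd}(u_j)$. Here $\Gamma=1+B$.
\end{enumerate}
\end{lemma}

Case (c) allows deterministic exposures such as the distance to a road. We next describe assumptions that the analyst hopes are true.

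\begin{definition}
A \emph{size function} is a continuous map $N:[0,\infty)^d\to[0,\infty)$ that is nondecreasing in each coordinate and satisfies $N(ta)=tN(a)$ for $t\ge0$. We apply it to signed vectors through their absolute values, and to infinite entries by monotone limits. A \emph{size assumption} is a statement $N(r)\le M$.
\end{definition}

No convexity or symmetry is required. The largest error over the high frequencies expresses scale separation. The median error expresses a majority rule. The $m$th smallest error, written $|r|_{(m)}$, expresses that an unknown $m$ votes are nearly valid.

\section{Intervals Calibrated by Chance Agreement}\label{sec:ci}

Let $\xi_1,\dots,\xi_d$ be independent and uniform on the circle $\T=\R/\mathbb Z$, whose distance $|\cdot|_\T$ takes values in $[0,1/2]$. Define
\begin{equation}\label{eq:mu}
\Delta=\min_{b\in\T}N\bigl(|\xi_1-b|_\T,\dots,|\xi_d-b|_\T\bigr),\qquad \mu=\text{the smallest median of }\Delta .
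\end{equation}
We call $\mu$ the \emph{chance level} of $N$. It measures how well uninformative votes can agree on their best candidate.

Write $v-b$ for the vector with entries $v_j-b$. For $\mu>0$ and $\alpha\in(0,1)$, set
\begin{equation}\label{eq:ci}
I_N=\bigcap_{b\in\R}\Bigl[\,b-\frac{25\Gamma}{\alpha\mu}N(v-b),\ \ b+\frac{25\Gamma}{\alpha\mu}N(v-b)\Bigr].
\end{equation}

\begin{theorem}\label{thm:ci}
Let $N$ be a size function with $\mu>0$. Under \textup{(V)}, $\Prob(\beta\in I_N)\ge1-\alpha$. For every data set,
\[
\mathrm{length}(I_N)\le\frac{50\,\Gamma}{\alpha}\,\frac{N(r)}{\mu}.
\]
\end{theorem}

The size assumption plays no part in the coverage statement, and $M$ need not be specified. If the assumption holds, the interval is short. If it fails, the interval may be long, but its coverage is intact.

The difficulty is that the candidate $b$ is chosen after seeing the votes. It may lie at any distance from $\beta$, and $N$ may reward any pattern of agreement. A union bound over candidates would introduce factors depending on $d$ and $N$. The proof instead compares the votes near each candidate with the reference sample $\xi$. Rotation invariance removes the first-order terms in the Hoeffding (1948) decomposition of the reference event. The remaining terms can be summed over all locations and scales.

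For the converse, let $\calP_\Gamma$ be the set of all laws in model \eqref{eq:model}, with any $\beta$, that satisfy Assumption~\ref{asm:pos} with $T_j=\infty$. Let $\calP_\Gamma(M)$ be the subset on which $N(r)\le M$ almost surely. Procedures may use the full data and may be randomized.

\begin{theorem}\label{thm:lower}
Let $N$ be a size function, $\Gamma\ge8$ and $M>0$. Let $C$ be any confidence set with coverage at least $1-\alpha$ throughout $\calP_\Gamma$. Then some law in $\calP_\Gamma(M)$ satisfies
\[
\Prob\Bigl(\diam C\ge\frac{\Gamma M}{80\,\mu}\Bigr)\ge1-3\sqrt\alpha .
\]
If $\mu=0$, the threshold can be replaced by any finite number.
\end{theorem}

For fixed $\alpha<1/9$, the optimal length is therefore of order $\Gamma M/\mu$. Consider a sequence of size assumptions, with $d$ allowed to grow and $\Gamma\ge8$ fixed. Intervals valid under positivity can shrink uniformly under these assumptions \emph{if and only if} $M/\mu\to0$.

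\section{Estimation When the Size Assumption Is Known}\label{sec:est}

Suppose now that $N(r)\le M$ is known to be true. This can help. If $N(r)=|r_1|$, then $v_1$ is within $M$ of $\beta$, although $\mu=0$ and no agreement can confirm it. We show that reliance on a single vote is the only source of improvement in rate.

Define $\Delta_{-j}$ as in \eqref{eq:mu}, with the $j$th distance replaced by its maximal value $1/2$. Let $\mu_{-j}$ be its smallest median, and put
\[
\mu_*=\max_j\mu_{-j}\ \ge\ \mu .
\]
Assume $\mu_*>0$, and let $j_*$ attain the maximum. Consider the closed set
\[
\bigl\{b:\ N(v-b)\le M,\ \ |v_{j_*}-b|\ge M/\mu_*\bigr\}.
\]
If it is nonempty, let $\hat\beta$ be its point nearest to zero, taking the positive one in a tie. Otherwise let $\hat\beta=v_{j_*}$. This estimator does not involve $\Gamma$.

\begin{theorem}\label{thm:minimax}
Let $N$ be a size function and $M>0$.
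\begin{enumerate}
\item[(a)] If $\mu_*>0$, \textup{(V)} holds, and $N(r)\le M$ almost surely, then for all $\lambda>0$,
\[
\Prob\bigl(|\hat\beta-\beta|>\lambda M/\mu_*\bigr)\le25\Gamma/\lambda .
\]
\item[(b)] There is a universal $c>0$ such that, for $\Gamma\ge8$ and every estimator $\tilde\beta$, some law in $\calP_\Gamma(M)$ satisfies
\[
\Prob\bigl(|\tilde\beta-\beta|\ge cM/\mu_*\bigr)\ge c .
\]
If $\mu_*=0$, the threshold can be replaced by any finite number.
\end{enumerate}
\end{theorem}

Thus, for fixed $\Gamma\ge8$, the minimax rate in probability is $M/\mu_*$.

\begin{corollary}\label{cor:sym}
Suppose $d\ge2$ and $N$ is invariant under a transitive group of permutations of the coordinates. Then $\mu\le\mu_*\le C\mu$ for a universal constant $C$.
\end{corollary}

For such assumptions, the interval of Theorem~\ref{thm:ci} has the same order of length as the error of the best estimator that takes the assumption for granted. Protection against its failure costs only a factor depending on $\Gamma$ and $\alpha$.

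\section{Particular Assumptions and an Adaptive Interval}\label{sec:examples}

\subsection{Chance Levels}

The symbol $\asymp$ denotes equality up to universal constant factors.

\begin{proposition}\label{prop:mu}
Let $2\le m\le d$.
\begin{enumerate}
\item[(a)] \textup{(Known set.)} If $N(r)=\max_{j\le m}|r_j|/\delta_j$ with $0<\delta_1\le\dots\le\delta_m$, then $\mu\asymp1/\delta_2$ and $\mu_*\asymp1/\delta_1$.
\item[(b)] \textup{(Unknown set.)} If $N(r)=|r|_{(m)}$, then $\mu\asymp\mu_*\asymp(m/d)^{m/(m-1)}$. If $N(r)=|r|_{(1)}$, then $\mu=\mu_*=0$.
\item[(c)] \textup{(Unknown band.)} If $N(r)=\min_{i\le d-m+1}\max_{i\le j<i+m}|r_j|$, then $\mu\asymp d^{-1/(m-1)}$.
\end{enumerate}
\end{proposition}

Part (b) says how accurate the valid votes must be. Suppose an unknown $m$ votes have error at most $\delta$. For fixed $\Gamma\ge8$, uniformly consistent estimation is possible exactly when
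\[
\delta\,(d/m)^{m/(m-1)}\to0 .
\]
Two votes suffice if $\delta=o(d^{-2})$. If $m\ge\log d$, the condition is $\delta=o(m/d)$, so a vanishing fraction of approximately valid votes is enough. Adding basis functions without adding accurate ones makes the problem harder.

\subsection{Adapting to Many Assumptions at Once}

For order statistics there is a closed-form interval that needs no bandwidth. Fix a family $\calJ$ of index sets, for example $\{1,\dots,d\}$ alone or all bands of consecutive indices. Take $J\in\calJ$ and a set $S\subseteq J$ of $m\ge2$ finite votes with range $R_S$. Form
\[
\Bigl[\min_{j\in S}v_j-A_{J,m}R_S,\ \max_{j\in S}v_j+A_{J,m}R_S\Bigr],\qquad
A_{J,m}=4\Gamma\Bigl\{\frac{|\calJ|}{\alpha}\binom{|J|}{m}\Bigr\}^{1/(m-1)} .
\]
Let $I_\calJ$ be the intersection of these intervals. Only sets of consecutive order statistics within each $J$ need to be examined.

\begin{theorem}\label{thm:adapt}
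Under \textup{(V)}, $\Prob(\beta\in I_\calJ)\ge1-\alpha$. Let $|r|_{(m),J}$ be the $m$th smallest absolute error in $J$. For every data set,
\[
\mathrm{length}(I_\calJ)\le150\,\Gamma\min_{J\in\calJ}\ \min_{2\le m\le|J|}
\Bigl(\frac{|\calJ|}{\alpha}\Bigr)^{1/(m-1)}\Bigl(\frac{|J|}{m}\Bigr)^{m/(m-1)}|r|_{(m),J}.
\]
\end{theorem}

With $\calJ=\{\{1,\dots,d\}\}$, this attains the optimal order in Proposition~\ref{prop:mu}(b) for all $m$ and $\delta$ simultaneously. In the fixed-$d$ setting of Burman et al.\ (2025), valid candidates have error $O_P(n^{-1/2})$. The length is then $O_P(n^{-1/2})$ as soon as two valid basis functions vote. Under (V), coverage holds even if none is valid.

The next result shows how voting can succeed when no coefficient of the confounder vanishes.

\begin{corollary}\label{cor:harm}
In the Gaussian model of Lemma~\ref{lem:V}(b), let $s_j=\mathrm{sd}(u_j)/\mathrm{sd}(x_j)$. For $\delta>0$, define
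\[
\bar s_\delta=\Bigl\{\frac1d\sum_{j=1}^d\frac1{\max(s_j,\delta)}\Bigr\}^{-1},\qquad k=\frac{d\,\delta}{4\Gamma\bar s_\delta}.
\]
Take $\calJ=\{\{1,\dots,d\}\}$. If $k\ge1+\log(d/\alpha)$, then $\mathrm{length}(I_\calJ)\le1700\,\Gamma^2\,\bar s_\delta$ with probability at least $1-\exp(-k/4)$.
\end{corollary}

It is therefore enough for the confounder to be small relative to the exposure in \emph{harmonic mean}. For example, suppose an unknown $d^{a}$ of the $s_j$ are at most $d^{-b}$, where $0<a<1$ and $a+b>1$. Then the length is $O_P(d^{1-a-b})$. The other $s_j$ may be arbitrarily large, and the exposure and confounder may be correlated on every basis function.

\section{Conclusion and Discussion}\label{sec:disc}

Under positivity, a size assumption determines how short a confidence interval can be, but it is not needed for coverage. The chance level $\mu$ gives the optimal length, and its drop-one version $\mu_*$ gives the minimax estimation rate.

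Positivity is itself an assumption. It excludes, for instance, a confounder that is an exact multiple of the exposure on many basis functions. The constant $\Gamma$ and the cutoffs $T_j$ should be treated as sensitivity parameters. Coverage is over the randomness in (V), and is not conditional on the realized $X$ and $U$.

Our optimality results concern bounds on the total errors of the votes. They do not cover the further gains available when errors are known to be centered or to follow a known noise law. Centering is what yields the Wald interval of Burman et al.\ (2026) and the wider range of estimability in Datta and Stein (2025). Our numerical constants are conservative, and we have not evaluated the intervals empirically. Sharp constants and extensions to several exposures remain open.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Benjamini, I., Pemantle, R. and Peres, Y. (1995). Martin capacity for Markov chains. \emph{Ann. Probab.} 23, 1332--1346.

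Burman, A., Ogburn, E. L. and Datta, A. (2025). Robust spatial confounding adjustment via basis voting. arXiv:2510.22464.

Burman, A., Datta, A. and Ogburn, E. L. (2026). Selection-free inference for mode-based estimators under the plurality rule. arXiv:2612.04838.

Datta, A. and Stein, M. L. (2025). Infill consistent estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

Desolneux, A., Moisan, L. and Morel, J.-M. (2008). \emph{From Gestalt Theory to Image Analysis}. Springer.

Devroye, L., Lattanzi, S., Lugosi, G. and Zhivotovskiy, N. (2023). On mean estimation for heteroscedastic random variables. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 59, 1--20.

Edelman, D. (1990). A confidence interval for the center of an unknown unimodal distribution based on a sample of size 1. \emph{Amer. Statist.} 44, 285--287.

Guan, Y., Page, G. L., Reich, B. J., Ventrucci, M. and Yang, S. (2023). Spectral adjustment for spatial confounding. \emph{Biometrika} 110, 699--719.

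Guo, Z. (2023). Causal inference with invalid instruments: post-selection problems and a solution using searching and sampling. \emph{J. R. Stat. Soc. B} 85, 959--985.

Guo, Z., Kang, H., Cai, T. T. and Small, D. S. (2018). Confidence intervals for causal effects with invalid instruments by using two-stage hard thresholding with voting. \emph{J. R. Stat. Soc. B} 80, 793--815.

Hartwig, F. P., Davey Smith, G. and Bowden, J. (2017). Robust inference in summary data Mendelian randomization via the zero modal pleiotropy assumption. \emph{Int. J. Epidemiol.} 46, 1985--1998.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.

Huang, X. (2026). The spatial confounding endgame: resolution, roughness, and the limits of effect estimation. arXiv:2611.38577.

Janzing, D. and Sch\"olkopf, B. (2018). Detecting confounding in multivariate linear models via spectral analysis. \emph{J. Causal Inference} 6.

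Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.

Kalai, G. (2002). A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. \emph{Adv. Appl. Math.} 29, 412--426.

Keller, J. P. and Szpiro, A. A. (2020). Selecting a scale for spatial confounding adjustment. \emph{J. R. Stat. Soc. A} 183, 1121--1143.

Kupavskii, A. (2018). Diversity of uniform intersecting families. \emph{European J. Combin.} 74, 39--47.

Lanke, J. (1974). Interval estimation of a median. \emph{Scand. J. Statist.} 1, 28--32.

Lyons, R. (1992). Random walks, capacity and percolation on trees. \emph{Ann. Probab.} 20, 2043--2088.

Paciorek, C. J. (2010). The importance of scale for spatial-confounding bias and precision of spatial regression estimators. \emph{Statist. Sci.} 25, 107--125.

Paul, M. and Kuchibhotla, A. K. (2025). Finite sample valid confidence sets of mode. arXiv:2503.23711.

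Schur, F. and Peters, J. (2025). DecoR: deconfounding time series with robust regression. arXiv:2406.07005.
\par}

\newpage
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\section{Notations}

Write $[d]=\{1,\dots,d\}$. We identify $\T$ with $[0,1)$, and $Q$ is the law of $d$ independent uniform points of $[0,1)$. Norms $\|\cdot\|$ are $L^2$ norms for Lebesgue measure. For $S\subseteq[d]$, define $\Delta_S$ as in \eqref{eq:mu}, with the distances outside $S$ replaced by $1/2$. Thus $\Delta=\Delta_{[d]}$ and $\Delta_{-j}=\Delta_{[d]\setminus\{j\}}$.

A \emph{witness} for $\Delta_S\le t$ is a point $b$ at which the minimized expression is at most $t$. Averaging over rotations shows that, for every arc $A$,
\begin{equation}\label{eq:rot}
\Prob(A\text{ contains a witness for }\Delta_S\le t)\ge|A|\,\Prob(\Delta_S\le t).
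\end{equation}
We also use the elementary bound
\begin{equation}\label{eq:line}
|a-b|\le(L-1)\,|a-b|_\T\qquad\text{for }a\in[0,1),\ b\in[1/L,1-1/L],\ L\ge2 .
\end{equation}

A law of the votes is \emph{$K$-regular about $\beta$} if the votes are independent and each is uniform on an interval $I_j$ with $\sup_{t\in I_j}|t-\beta|\le K|I_j|$. Multiplying the votes and $\beta$ by a positive constant preserves this property.

\section{Supporting Lemmas}

\begin{lemma}[Chance agreement]\label{lem:core}
Let $G:[0,1/2]^d\to\R$ be continuous and nondecreasing in each coordinate. Let $m_G$ be a median of $\min_bG\bigl((|\xi_j-b|_\T)_j\bigr)$. Under \textup{(V)}, for every $\lambda>0$,
\[
\Prob\biggl(\exists\,b\ne\beta:\ G\Bigl(\Bigl(\min\Bigl\{\frac12,\frac{\lambda|v_j-b|}{|b-\beta|}\Bigr\}\Bigr)_j\Bigr)<m_G\biggr)\le\frac{25\Gamma}{\lambda}.
\]
\end{lemma}

\begin{proof}
The event is measurable because rational $b$ suffice. We may take $\beta=0$, so that $v=r$, and $\lambda>25\Gamma$. Put $\theta=5/(2\lambda)$ and $\eta=\Gamma\theta$. Then $\theta\le\eta<1/10$.

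\emph{Step 1 (windows).} For each sign and each $k\in\mathbb Z$, let $W$ be the set of real numbers $a$ of that sign for which
\[
\chi_W(a):=\theta^{-1}\log|a|-k/2\in[0,1).
\]
Every nonzero real number lies in exactly two such windows, and in one of them its coordinate lies in $[1/4,3/4)$.

Given $v_1,\dots,v_{j-1}$, let $f_j^W$ be the sub-probability density of $\chi_W(v_j)$ on the event $v_j\in W$. Put $w_j^W=\int f_j^W$. By (V),
\[
f_j^W\le\eta,\qquad w_j^W\le\eta,\qquad \sum_Ww_j^W\le2 .
\]
Define a random probability measure $\nu_j^W$ on $\T$ as follows. If $v_j\in W$, it is the point mass at $\chi_W(v_j)$. Otherwise it has density $(1-f_j^W)/(1-w_j^W)$. Its conditional mean given the earlier votes is Lebesgue measure.

Let $g$ be a bounded function determined by the earlier votes, with $\int g=0$. Then $\int g\,d\nu_j^W$ has conditional mean zero. By Cauchy--Schwarz, its conditional second moment is
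\begin{equation}\label{eq:one}
\int g^2f_j^W+\frac{\bigl(\int gf_j^W\bigr)^2}{1-w_j^W}\le\frac{\int g^2f_j^W}{1-w_j^W}\le\frac{10}{9}\int g^2f_j^W .
\end{equation}

\emph{Step 2 (summing over windows).} For a bounded Borel function $\psi$ on $\T^j$ with mean zero, and $z\in\T$, define
\[
L_j^W\psi(z)=\int\psi(t_1+z,\dots,t_j+z)\prod_{i\le j}\nu_i^W(dt_i),\qquad
V_j(\psi)=\sum_W\int_\T\E\bigl[L_j^W\psi(z)^2\bigr]\,dz .
\]
Let $\psi^{\rm add}=\sum_{i\le j}\E[\psi\mid t_i]$ be the additive part of $\psi$ under Lebesgue measure, and put $c=20/9$. We claim that
\begin{equation}\label{eq:claim}
V_j(\psi)\le2c\bigl(\|\psi^{\rm add}\|^2+c\eta\,\|\psi-\psi^{\rm add}\|^2\bigr).
\end{equation}
Since $c\eta\le1$, the claim implies $V_j(\psi)\le2c\|\psi\|^2$. It is trivial for $j=0$, and we proceed by induction.

Write $\psi=\psi_0(t_{<j})+\psi_1(t_j)+\psi_2(t_{<j},t_j)$, where $\psi_0$ integrates out $t_j$ and $\psi_1$ integrates out $t_{<j}$. The remainder $\psi_2$ integrates to zero in either of its two arguments. Then
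\[
L_j^W\psi(z)=L_{j-1}^W\psi_0(z)+\int g\,d\nu_j^W,\qquad
g(t)=\psi_1(t+z)+L_{j-1}^W[\psi_2(\cdot,t+z)](z).
\]
The function $g$ is determined by the earlier votes and has integral zero. The two terms of $L_j^W\psi(z)$ are therefore orthogonal. By \eqref{eq:one} and $(a+a')^2\le2a^2+2a'^2$, the second has second moment at most
\[
c\,\E\int\psi_1(t+z)^2f_j^W(t)\,dt+c\eta\,\E\int L_{j-1}^W[\psi_2(\cdot,t')](z)^2\,dt' .
\]
Integrating over $z$ and summing over $W$ gives
\begin{align*}
V_j(\psi)&\le V_{j-1}(\psi_0)+2c\|\psi_1\|^2+c\eta\int V_{j-1}\bigl(\psi_2(\cdot,t')\bigr)\,dt'\\
&\le V_{j-1}(\psi_0)+2c\|\psi_1\|^2+2c^2\eta\|\psi_2\|^2 .
\end{align*}
Both $\psi^{\rm add}=\psi_0^{\rm add}+\psi_1$ and $\psi-\psi^{\rm add}=(\psi_0-\psi_0^{\rm add})+\psi_2$ are orthogonal sums. The induction hypothesis for $\psi_0$ now gives \eqref{eq:claim}.

\emph{Step 3 (rotation invariance).} Let $\phi(t)$ be the indicator that $\min_bG((|t_j-b|_\T)_j)\ge m_G$. Put $q=\int\phi\ge1/2$ and $\psi=\phi-q$. The function $\phi$ is invariant under a common rotation of all coordinates, so $\psi^{\rm add}=0$. Hence
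\begin{equation}\label{eq:Vd}
V_d(\psi)\le2c^2\eta\,q(1-q)\le10\,\eta\,q^2 .
\end{equation}

Suppose the event of the lemma occurs with candidate $b$. Choose $W$ containing $b$ with $\chi_W(b)\in[1/4,3/4)$. Let $s=|\log(v_j/b)|$, with $s=\infty$ if $v_j/b\notin(0,\infty)$, and let $s'=\min(s,\theta/4)$.

If $v_j\in W$, the circular distance between $\chi_W(v_j)$ and $\chi_W(b)$ is at most $\min(1/2,s/\theta)$. If $v_j\notin W$, then $s'=\theta/4$. In both cases, for $\nu_j^W$-almost every $t_j$,
\[
|t_j-\chi_W(b)|_\T\le\frac{2s'}{\theta}\le\frac{\lambda|v_j-b|}{|b|}.
\]
The last step uses $|v_j-b|/|b|\ge1-\exp(-s')\ge4s'/5$.

By monotonicity of $G$, the function $\phi$ vanishes almost everywhere for $\prod_j\nu_j^W$. Thus $L_d^W\psi(z)=-q$ for all $z$. The probability of the event is consequently at most $V_d(\psi)/q^2$. By \eqref{eq:Vd}, this is at most $10\eta=25\Gamma/\lambda$.
\end{proof}

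\begin{lemma}[Realization]\label{lem:real}
Let $K\ge4$. Every $K$-regular law about $\beta$ is the law of the votes under a member of $\calP_{2K}$ with effect $\beta$. In this construction the data are a fixed function of the votes and of an independent vector whose law is always the same.
\end{lemma}

\begin{proof}
Draw the $x_j$ independently with density $(1+t)^{-2}$ on $(0,\infty)$, independently of $v$. Put $u_j=(v_j-\beta)x_j$. Let the sampled exposure be $Hx$, the sampled confounder be $Hu$, and $\epsilon=0$. Then $y_j=v_jx_j$, and the data are $(Hx,Hy)$.

The pairs $(x_j,u_j)$ are independent, so it suffices to bound the density of $\log x_j$ given $u_j$ by $2K$. At the point $t$, this density is proportional to
\[
g(t)\exp(-t)\,1\{\beta+u_j\exp(-t)\in I_j\},
\]
where $g$ is the logistic density. Its support is an interval of length at least $1/K$, by regularity. On that interval its logarithm is $2$-Lipschitz. It is therefore at most $K\exp(2/K)\le2K$.
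\end{proof}

By this lemma, any procedure applied to these models is a randomized function of the votes alone.

\begin{lemma}[Planting]\label{lem:plant}
Fix $S\subseteq[d]$, an interval $B\subseteq[0,1)$, and $t'>t\ge0$. Put $a_j(b)=4|v_j-b|$ for $j\in S$ and $a_j(b)=1$ otherwise. Suppose that
\[
Q\bigl(\exists\,b\in B:\ N(a(b))\le t\bigr)\ge q_0>0 .
\]
Then there is a function $\Lambda\ge0$ of $(v_j)_{j\in S}$ with the following properties.
\begin{enumerate}
\item[(i)] $q:=\E_Q\Lambda\ge q_0$ and $\E_Q\Lambda^2\le2q$.
\item[(ii)] The law $(\Lambda/q)\,dQ$ is a finite mixture. Each component is $4$-regular about some $\beta\in B$ and satisfies $N(v-\beta)\le t'$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $k$ so large that increasing each entry of a vector in $[0,4]^d$ by at most $4\cdot2^{-k}$ increases $N$ by at most $t'-t$. A \emph{cell} is a dyadic interval of length $2^{-k}$. Order the cells meeting $B$ from left to right, and for each such cell $J$ fix $\beta_J\in J\cap B$.

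\emph{Step 1 (a partition for each cell).} Call a dyadic interval $I$ of length at least $2^{-k}$ \emph{far} from $J$ if it neither equals nor adjoins the dyadic interval of the same length containing $J$. Partition $[0,1)$ into the maximal far intervals and the remaining cells, which are $J$ and its neighbors. Call this partition $\calW_J$. Every $I\in\calW_J$ satisfies
\begin{equation}\label{eq:whit}
|I|\le\max\{\mathrm{dist}(I,J),2^{-k}\},\qquad \sup_{a\in I}|a-\beta_J|\le4|I| .
\end{equation}
For a maximal far interval, the second bound holds because its parent is not far.

Let $\Pi_J$ record the member of $\calW_J$ containing $v_j$ for each $j\in S$, and let $\ell_j$ be its length. Let $E_J$ be the event that $N\le t'$ at the vector with entries $4\ell_j$ for $j\in S$ and $1$ otherwise. This event is determined by $\Pi_J$. By \eqref{eq:whit}, it occurs whenever some $b\in J\cap B$ has $N(a(b))\le t$. Define
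\[
F_J=E_J\setminus\bigcup_{J''<J}E_{J''},\qquad g_J=Q(F_J\mid\Pi_J),\qquad\Lambda=\sum_Jg_J .
\]
Then $q=Q(\bigcup_JE_J)\ge q_0$.

The function $g_J$ vanishes outside $E_J$. Hence $(\Lambda/q)\,dQ$ is a mixture of the laws $Q(\cdot\mid\Pi_J=\pi)$, over cells $J$ and values $\pi$ for which $E_J$ occurs. By \eqref{eq:whit}, each is $4$-regular about $\beta_J$ and has $N(v-\beta_J)\le t'$. This proves (ii).

\emph{Step 2 (the second moment).} Let $J''<J$. A member of $\calW_J$ that equals $J$ or lies to its right is contained in a single member of $\calW_{J''}$. Indeed, it is either a cell or is far from $J''$ as well. Therefore, given $\Pi_J$, the event $F_J$ depends only on the votes to the left of $J$.

By symmetry, for $J'\ge J$ and given $\Pi_J$, the variable $g_{J'}$ depends only on the votes to the right of $J$. The votes are independent given $\Pi_J$, so $\E_Q[g_Jg_{J'}]=\E_Q[1_{F_J}g_{J'}]$. Since the events $F_J$ are disjoint,
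\[
\E_Q\Lambda^2\le2\sum_{J'}\E_Q\Bigl[g_{J'}\sum_{J\le J'}1_{F_J}\Bigr]\le2\sum_{J'}\E_Qg_{J'}=2q .\qedhere
\]
\end{proof}

The last lemma uses a theorem of Kupavskii (2018). There is a constant $C_0$ with the following property. If $L\ge C_0k$ and a family of $k$-subsets of $[L]$ has no two disjoint members, then some element of $[L]$ is absent from at most $\binom{L-3}{k-2}$ members.

\begin{lemma}[Two disjoint coalitions]\label{lem:two}
There is a universal $p>0$ such that, for every size function, there are disjoint sets $S,S'\subseteq[d]$ with
\[
\Prob(\Delta_S\le2\mu_*/p)\ge p/8,\qquad\Prob(\Delta_{S'}\le2\mu_*/p)\ge p/8 .
\]
\end{lemma}

\begin{proof}
Fix $0<p<\min(1/8,1/C_0)$, and put $f(S)=\Prob(\Delta_S\le2\mu_*/p)$. This function is nondecreasing in $S$.

Fix $j$ and an arc $A$ of length $p$. By \eqref{eq:rot}, with probability at least $p/4$ the middle half of $A$ contains a witness $b$ for $\Delta_{-j}\le\mu_*$. Let $S^j=\{i\ne j:\xi_i\in A\}$. This set includes each $i\ne j$ independently with probability $p$.

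Stretch $A$ by the factor $1/p$ and close it into a circle. Given $S^j$, the points in $A$ become independent and uniform on $\T$. Their distances from $b$ grow by a factor at most $1/p$. Every point outside $A$ had distance at least $p/4$ from $b$, so replacing its distance by $1/2$ costs a factor at most $2/p$. It follows that $\E f(S^j)\ge p/4$. The upward closed family $\calA=\{S:f(S)\ge p/8\}$ therefore satisfies
\begin{equation}\label{eq:A}
\Prob(S^j\in\calA)\ge p/8>p^2\qquad\text{for every }j .
\end{equation}

Suppose that $S\cap S'\ne\emptyset$ for all $S,S'\in\calA$. For large $L$ and $k=\lfloor pL\rfloor$, apply Kupavskii's theorem to the $k$-subsets of $[L]$ whose intersection with $[d]$ lies in $\calA$. It yields $j_L\in[L]$ such that a uniform $k$-subset of $[L]\setminus\{j_L\}$ belongs to this family with probability at most
\[
\binom{L-3}{k-2}\Big/\binom{L-1}{k}\longrightarrow p^2 .
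\]
Along a subsequence, either $j_L$ is a fixed $j\in[d]$ or $j_L>d$ throughout. The intersection of the random subset with $[d]$ then converges in law to $S^j$ in the first case. In the second it converges to a set that stochastically contains $S^1$. Both cases contradict \eqref{eq:A}.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Lemma~\ref{lem:V}}

For (a), condition on $u$ and $x_1,\dots,x_{j-1}$, which determine the earlier errors. If $u_j=0$, then $r_j\in\{0,\infty\}$. Otherwise the density of $r_j$ at $t\ne0$ is
\[
p_j(u_j/t)\,\frac{|u_j|}{t^2}\,1\{|u_j/t|\le T_j\}\le\frac{\Gamma}{|t|}.
\]
Averaging over the conditioning gives (V).

For (b), let $\rho_j$ be the correlation and $s_j=\mathrm{sd}(u_j)/\mathrm{sd}(x_j)$. The ratio $r_j$ has the Cauchy density
\begin{equation}\label{eq:cauchy}
\frac{s_j(1-\rho_j^2)^{1/2}}{\pi(t^2-2\rho_js_jt+s_j^2)}\ \in\ \Bigl[\frac1\Gamma\cdot\frac{s_j}{\pi(t^2+s_j^2)},\ \ \Gamma\cdot\frac{s_j}{\pi(t^2+s_j^2)}\Bigr].
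\end{equation}
The upper endpoint is at most $\Gamma/|t|$.

For (c), let $\varphi$ be the standard normal density. Condition (V) is unaffected by rescaling an error, and $|t|\varphi(t-a)\le|a|\varphi(0)+\varphi(1)\le1+B$ when $|a|\le B$. \qed

\subsection{Proof of Theorem~\ref{thm:ci}}

Put $\lambda=25\Gamma/\alpha$. If $\beta\notin I_N$, some $b\ne\beta$ satisfies $\lambda N(v-b)/|b-\beta|<\mu$. By homogeneity and monotonicity, the event in Lemma~\ref{lem:core} occurs with $G=N$. Its probability is at most $\alpha$. The length bound follows by taking $b=\beta$ in \eqref{eq:ci}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

By \eqref{eq:rot}, with probability at least $4/9$ the arc $[1/18,17/18]$ contains a witness for $\Delta\le\mu$. By \eqref{eq:line}, Lemma~\ref{lem:plant} applies with $S=[d]$, $B=[0,1)$, $t=68\mu$ and $q_0=4/9$. Take $t'=70\mu$, or any $t'>0$ if $\mu=0$.

Multiply all votes and effects by $L=M/t'$, and keep the names $Q$ and $\Lambda$ for the rescaled objects. By Lemma~\ref{lem:real}, every component of $(\Lambda/q)\,dQ$ is realized in $\calP_\Gamma(M)$.

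Put $K=\Gamma/2$. The law $Q$ is $K$-regular about both $KL$ and $(1-K)L$. Lemma~\ref{lem:real} gives two members of $\calP_\Gamma$ with these effects and the same distribution of the data. Under that distribution, $C$ contains both effects with probability at least $1-2\alpha$. Thus the event $D=\{\diam C<(\Gamma-1)L\}$ has $Q(D)\le2\alpha$.

By Cauchy--Schwarz, the mixture gives $D$ probability at most
\[
q^{-1}\bigl(\E_Q\Lambda^2\bigr)^{1/2}(2\alpha)^{1/2}\le2(\alpha/q)^{1/2}\le3\sqrt\alpha .
\]
The same bound holds for at least one component. Finally, $(\Gamma-1)L\ge\Gamma M/(80\mu)$ because $\Gamma\ge8$. If $\mu=0$, then $L$ can be arbitrarily large. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

(a) We may assume $\lambda>1$. Put $t=M/\mu_*$. If the set defining $\hat\beta$ is empty, it does not contain $\beta$. Since $N(v-\beta)\le M$, this forces $|v_{j_*}-\beta|<t$, so the error is below $\lambda t$.

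Otherwise let $b=\hat\beta$, and suppose that $R=|b-\beta|>\lambda t$. Put $\kappa=\max\{\lambda/R,1/(2t)\}<1/t$. Then
\[
\lambda|v_j-b|/R\le\kappa|v_j-b|\quad\text{for all }j,\qquad 1/2\le\kappa|v_{j_*}-b| .
\]
Let $G$ be $N$ with its $j_*$th argument fixed at $1/2$, so that $m_G=\mu_*$ is a valid choice of median. The value of $G$ in Lemma~\ref{lem:core} is at most $\kappa N(v-b)\le\kappa M<\mu_*$. That lemma bounds the probability of this event by $25\Gamma/\lambda$.

(b) Take $p,S,S'$ from Lemma~\ref{lem:two}, and let $B=[1/8,3/8]$ and $B'=[5/8,7/8]$. By \eqref{eq:rot} and \eqref{eq:line}, Lemma~\ref{lem:plant} applies to both $(S,B)$ and $(S',B')$, with $q_0=p/32$ and $t=56\mu_*/p$. Take $t'=57\mu_*/p$, or any $t'>0$ if $\mu_*=0$.

The resulting functions $\Lambda$ and $\Lambda'$ are independent under $Q$, because $S$ and $S'$ are disjoint. The Paley--Zygmund inequality gives $Q(\Lambda\ge q/2)\ge q/8\ge p/256$, and likewise for $\Lambda'$ with its mean $q'$. Hence
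\[
\E_Q\min(\Lambda/q,\Lambda'/q')\ge\tfrac12(p/256)^2 .
\]

Rescale by $L=M/t'$. All components of both mixtures are then realized in $\calP_8(M)$. Their effects lie in $LB$ and $LB'$ respectively, and these sets are at distance $L/4$. Every value of $\tilde\beta$ is at distance at least $L/8$ from one of the two sets. The probabilities of an error of at least $L/8$ under the two mixtures therefore sum to at least $\tfrac12(p/256)^2$. Some component has such an error with probability at least $\tfrac14(p/256)^2$. Since $L=pM/(57\mu_*)$, or is arbitrarily large when $\mu_*=0$, the result follows. \qed

\subsection{Proof of Corollary~\ref{cor:sym}}

Let $D$ be the fraction of pairs $i<l$ with $|\xi_i-\xi_l|_\T\ge1/8$. Since $\E D=3/4$ and $D\le1$, we have $\E[D\,1\{\Delta\le\mu\}]\ge1/4$.

On the event $\Delta\le\mu$, fix a witness $b$. Each pair counted by $D$ contains a point at distance at least $1/16$ from $b$. There are therefore at least $dD/2$ such points. Each of their indices $j$ satisfies $\Delta_{-j}\le8\mu$. Thus $\sum_j\Prob(\Delta_{-j}\le8\mu)\ge d/8$, and by transitivity every term is at least $1/8$.

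Fix $j$. By \eqref{eq:rot}, the arc $[1/4,3/4]$ contains a witness for $\Delta_{-j}\le8\mu$ with probability at least $1/16$. Apply Lemma~\ref{lem:core} to the votes $v=\xi\in[0,1)^d$, with $\beta=0$, $\Gamma=1$ and $\lambda=500$. Let $G$ be $N$ with its $j$th argument fixed at $1/2$.

At the witness, \eqref{eq:line} gives $\lambda|v_i-b|/b\le6000\,|\xi_i-b|_\T$. The value of $G$ is thus at most $48000\mu$. The lemma allows a value below $\mu_{-j}$ with probability at most $1/20<1/16$. Hence $\mu_{-j}\le48000\mu$. \qed

\subsection{Proof of Proposition~\ref{prop:mu}}

(a) Taking $b=\xi_1$ gives $\Delta\le1/(2\delta_2)$. The triangle inequality gives $\Delta\ge|\xi_1-\xi_2|_\T/(2\delta_2)$, whose median is $1/(8\delta_2)$. Finally, $\Delta_{-j}\le1/(2\delta_1)$, with equality for $j=1$.

(b) For the smallest error, place $b$ at any point whose distance has not been replaced. Now let $m\ge2$. A given set of $m$ points lies in some arc of length $2t$ with probability at most $m(2t)^{m-1}$. Also,
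\begin{equation}\label{eq:binom}
\binom dm^{1/(m-1)}\le\mathrm e^2(d/m)^{m/(m-1)},\qquad m^{1/(m-1)}\le2 .
\end{equation}
A union bound gives $\mu\ge(m/d)^{m/(m-1)}/(16\mathrm e^2)$.

For the upper bound, put $k=\lfloor d/m\rfloor\ge d/(2m)$ and $L=\lfloor k^{m/(m-1)}/8\rfloor$. If $L<4$, the bound $\mu\le1/2$ suffices. Otherwise divide $\T$ into $L$ equal arcs, and let $q$ be the probability that a given arc contains at least $m$ points.

If $L\le k$, the binomial count has mean at least $m$, so $q\ge1/2$. If $L>k$, consider $m$ disjoint groups of $k$ points and require one point from each. This gives $q\ge\{k/(2L)\}^m$. In both cases $Lq\ge2$.

The events for different arcs are negatively correlated, by negative association of multinomial counts (Joag-Dev and Proschan, 1983). By Chebyshev's inequality, some arc contains $m$ points with probability at least $1/2$. Hence $\mu\le1/(2L)$. Corollary~\ref{cor:sym} gives the claim for $\mu_*$.

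(c) A union bound gives $\Prob(\Delta\le t)\le dm(2t)^{m-1}$, so $\mu\ge d^{-1/(m-1)}/16$. Conversely, take $k=\lfloor d/m\rfloor$ disjoint bands and $t=k^{-1/(m-1)}/2$. Independently, each band lies within distance $t$ of its first point with probability $1/k$. Thus $\Prob(\Delta\le t)\ge1-1/\mathrm e$, and $\mu\le t\le2d^{-1/(m-1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:adapt}}

Fix $J$ and $S$, and write $A=A_{J,m}$. Suppose the corresponding interval misses $\beta$. Then the errors in $S$ are finite, nonzero and of one sign. The ratio of the largest to the smallest absolute error is below $1+1/A$.

Reveal the votes in index order, and let $i$ be the first index in $S$. Every later $j\in S$ must satisfy $|\log(r_j/r_i)|\le1/A$. By (V), each such requirement has conditional probability at most $2\Gamma/A$. The total probability of a miss is therefore at most
\[
\sum_{J\in\calJ}\sum_{m\ge2}\binom{|J|}{m}\Bigl(\frac{2\Gamma}{A_{J,m}}\Bigr)^{m-1}\le\alpha\sum_{m\ge2}2^{1-m}=\alpha .
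\]

For the length, take $S$ to index the $m$ smallest absolute errors in $J$; the bound is trivial if one is infinite. Then $R_S\le2|r|_{(m),J}$. Since $A\ge4$, the interval has length at most $4.5A\,|r|_{(m),J}$. Apply \eqref{eq:binom} with $|J|$ in place of $d$, and note that $18\mathrm e^2<150$. \qed

\subsection{Proof of Corollary~\ref{cor:harm}}

By \eqref{eq:cauchy},
\[
\Prob(|r_j|\le\delta)\ge\frac{2}{\pi\Gamma}\arctan(\delta/s_j)\ge\frac{\delta}{2\Gamma\max(s_j,\delta)} .
\]
The number of errors of size at most $\delta$ is thus a sum of independent indicators with mean at least $2k$. By the Chernoff bound, it is at least $m=\lceil k\rceil$ with probability at least $1-\exp(-k/4)$.

The condition on $k$ gives $m\ge2$ and $(d/\alpha)^{1/(m-1)}\le\mathrm e$. Theorem~\ref{thm:adapt} then bounds the length by
\[
150\,\mathrm e\,\Gamma\,d\delta/k=600\,\mathrm e\,\Gamma^2\bar s_\delta\le1700\,\Gamma^2\bar s_\delta . \qquad\qed
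\]

\end{document}
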